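\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat p}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\score}{\mathrm{sc}}

\title{On the Consistency of Greedy Decision Tree Learning\\ with and without Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large sample guarantees for greedy decision trees usually require some split to have an advantage at the population level. This fails for patterns as simple as a checkerboard. We show that no such advantage is needed. Let the features be continuous, discrete or mixed, with a law that is absolutely continuous with respect to some product measure. Let the class posterior be any measurable function, deterministic labels included. We prove that CART, grown with the Gini or entropy criterion and pruned with a validation sample, is Bayes consistent. It therefore tolerates every non-uniform label noise with rates below $1/2$, without knowing the rates or seeing a clean label. Without pruning, a fixed minimum leaf size $k$ in dimension $d$ gives asymptotic excess error $O(\sqrt{\log(2d)/k}/(1-2\bar\eta))$ when the noise rates are at most $\bar\eta$. The proof shows that the sampling fluctuations of the features force the greedy rule to make the splits that its population version misses.
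\end{abstract}

\section{Introduction}

A decision tree is normally learnt by choosing, at each node, the split that most reduces an impurity of the training labels. Those labels are often partly wrong. One would like to know whether, given enough data, the tree learnt from noisy labels is as accurate as the tree learnt from clean ones.

\citet{ghosh} showed that symmetric label noise rescales the population Gini, twoing and misclassification gains by a constant, so the best split is unchanged. They gave a counterexample for entropy, and asked for results on class conditional and non-uniform noise. Their experiments raise a second question. Two of their four synthetic datasets are checkerboards, on which \emph{every} split of the root has population gain zero. An argument that compares population gains says nothing here. Yet the learnt trees are nearly perfect, even under class conditional noise.

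Both questions are about consistency. Non-uniform noise can change the population ranking of the splits, so we cannot expect to learn the same tree. It does preserve the Bayes classifier, so a method that is consistent on both the clean and the noisy distribution is robust. \citet{cannings} use this principle for nearest neighbours and SVMs. For greedy trees the required consistency theorem has been missing. The classical theorems assume that the cells shrink, or constrain the splits so that they do \citep{gordon,cart,lugosi}. Results for the unmodified rule assume an additive model \citep{scornet,klusowski} or a sufficient decrease of impurity in every cell \citep{chi}. The guarantee of \citet{blanc} for adversarial noise assumes a weak learning condition of the same kind. To handle zero gains, \citet{zheng} and \citet{blum} change the algorithm. On the negative side, a greedy tree whose splits are computed from the true distribution can stall forever \citep[see][]{dgl,biau}.

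In this paper we prove that the unmodified algorithm is consistent with no assumption on the labels. We need no additivity, gap, margin, smoothness or positive noise level, and no balance constraint or sample splitting while the tree is grown. The only assumption is that the law of the features is dominated by a product measure. To our knowledge, the result is new even for uniformly distributed features. Robustness to non-uniform noise follows, for entropy as well as for Gini.

There are two difficulties. When there is no signal, the greedy rule prefers to cut off a few points at the end of a cell \citep{cart,cattaneo}. Also, the data in a node have already been used to select that node. We first show that end cuts cannot remove much of the sample. We then show that a typical point passes through many nodes at which even the best split is weak. For this we use a version, uniform over trees, of the existence of slow points of Brownian motion \citep{kahane}. At each such node a split that has been missed so far has a fixed chance of winning. We prove this by comparing the tree with one grown while some coordinates are hidden. \citet{tan} use a related coupling for the opposite purpose, to prove lower bounds in high dimension.

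\section{Label Noise and Greedy Decision Trees}

We consider binary classification with axis-parallel splits in a fixed dimension $d$.

\subsection{Label Noise}

Let $X\in\R^d$ have law $\mu$ and let $Y^*\in\{0,1\}$ be its clean label. The observed label $Y$ differs from $Y^*$ with probability $\eta(X,Y^*)$. The learner receives $n$ independent copies $(X_i,Y_i)$. Put
\[
m^*(x)=\Pr[Y^*=1\mid X=x],\qquad m(x)=\Pr[Y=1\mid X=x].
\]
The noise is \emph{symmetric} if $\eta$ is constant, \emph{class conditional} if it depends only on the label, and \emph{non-uniform} if it is a function $\eta_x$ of the features. We call it \emph{sign preserving} if $(2m-1)(2m^*-1)>0$ almost everywhere on $\{m^*\ne1/2\}$. Under non-uniform noise,
\begin{equation}\label{eq:noise}
2m(x)-1=(1-2\eta_x)(2m^*(x)-1),
\end{equation}
so $\eta_x<1/2$ suffices. If $Y^*$ is a function of $X$, every noise model has this form.

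\medskip\noindent\textbf{Standing assumption.} $\mu$ is absolutely continuous with respect to a product $\nu_1\otimes\dots\otimes\nu_d$ of $\sigma$-finite Borel measures on $\R$.

\medskip\noindent This covers every density, every discrete law, independent features with arbitrary marginals, and discrete features combined with conditionally absolutely continuous ones.

\subsection{Criteria for Splitting and Pruning}

The impurity $G$ is continuous on $[0,1]$ and has a continuous, strictly negative second derivative on $(0,1)$. Gini and entropy qualify. The twoing rule is also covered, since for two classes it equals half the Gini gain.

We identify a node with its cell. Let $\#A$ be the number of sample points in a set $A$, and $\hp(A)$ the fraction of them labelled $1$. A split of $u$ into $D=u\cap\{x_j\le t\}$ and $D'=u\setminus D$ has gain
\[
G(\hp(u))-\frac{\#D}{\#u}G(\hp(D))-\frac{\#D'}{\#u}G(\hp(D')).
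\]
Fix integers $k,k_0\ge1$. A split is \emph{admissible} if both children have at least $k$ points. A node that has at least $k_0$ points, contains both labels and has an admissible split is divided by an admissible split of largest gain. Other nodes may be left as leaves or split in any admissible way. Ties are broken by an ordering of the pairs (feature, number of points sent left). This ordering may depend on the set of indices in the node and on independent randomness. The threshold may be placed anywhere that produces the chosen split.

Call the resulting tree $T$. A \emph{pruning} of $T$ is a subtree with the same root, obtained by turning some nodes into leaves. For a tree $T'$, let $|T'|$ be its number of leaves and $\hp_{T'}(x)$ the value of $\hp$ on the leaf containing $x$. Leaves classify by majority vote.

For $\alpha\ge0$, let $T(\alpha)$ be the smallest pruning that minimizes the number of training errors plus $\alpha|T'|$. \emph{Pruned CART} \citep{cart} returns the tree $T(\alpha)$ with the fewest errors on an independent validation sample. The validation labels are noisy too. We assume that their number $n'$ satisfies $n'/\log n\to\infty$.

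\subsection{Noise Tolerance}

For a classifier $h$, let $\err(h)=\Pr[h(X)\ne Y^*]$ and $\widetilde\err(h)=\Pr[h(X)\ne Y]$. Their minima are $\err^*$ and $\widetilde\err^*$. We use the large sample form of Definition~2 of \citet{ghosh}.

\begin{definition}
A learning algorithm is \emph{noise tolerant}, for a given distribution and noise, if the values of $\E\,\err$ obtained with noisy labels and with clean labels differ by $o(1)$ as $n\to\infty$.
\end{definition}

\section{Theoretical Results}

We state the main theorem and derive its consequences in Section~\ref{sec:main}. Sections \ref{sec:tools}--\ref{sec:finish} prove it.

\subsection{Consistency and Robustness: Large Sample Analysis}\label{sec:main}

All norms are in $L^1(\mu)$.

\begin{theorem}\label{thm:main}
For every measurable $m$ and all fixed $k,k_0$,
\[
\lim_{n\to\infty}\E\min_{T'\text{ a pruning of }T}\Big(\frac{|T'|}{n}+\|\hp_{T'}-m\|\Big)=0.
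\]
\end{theorem}

Let $\#_yA$ count the sample points in $A$ with label $y$. Define
\[
w_y(A)=n\Pr[X\in A,Y=y],\qquad \Delta_y(A)=\#_yA-w_y(A),\qquad \Delta(A)=|\Delta_0(A)|+|\Delta_1(A)|,
\]
and call $w(A)=n\mu(A)$ the \emph{weight} of $A$. Lemma~\ref{lem:count} in the Appendix gives, for an absolute constant $C_0$,
\begin{equation}\label{eq:vc}
\E\sup_{|T'|\le M}\ \sum_{v\text{ leaf of }T'}\Delta(v)\le C_0\sqrt{Mn\log(2d)},
\end{equation}
where the supremum is over all axis-parallel trees. Further, if $g$ is constant on the leaves of a pruning $T'$, then
\begin{equation}\label{eq:l1}
\|\hp_{T'}-m\|\le2\|g-m\|+\frac1n\sum_{v\text{ leaf of }T'}\Delta(v).
\end{equation}
Indeed, the mean $m_v$ of $m$ on $v$ satisfies $\int_v|m-m_v|\,d\mu\le2\int_v|m-g|\,d\mu$ and $w(v)|\hp(v)-m_v|\le\Delta(v)$. Below, $T^\circ$ is the minimizer in Theorem~\ref{thm:main}.

\begin{theorem}[Pruned trees]\label{thm:pruned}
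Pruned CART satisfies $\E\,\widetilde\err\to\widetilde\err^*$. Under every sign preserving noise, including no noise and every non-uniform noise with $\eta_x<1/2$, it satisfies $\E\,\err\to\err^*$ and is noise tolerant. It is not noise tolerant if $(2m-1)(2m^*-1)<0$ with positive probability.
\end{theorem}

\begin{proof}
Fix $\alpha>0$. Comparison with the root gives $|T(\alpha)|\le1+n/(2\alpha)$. Comparison with $T^\circ$ shows that the training error rate of $T(\alpha)$ exceeds that of $T^\circ$ by at most $\alpha|T^\circ|/n$. We have $\widetilde\err(T^\circ)\le\widetilde\err^*+2\|\hp_{T^\circ}-m\|$. Applying \eqref{eq:vc} to both trees and using Theorem~\ref{thm:main},
\[
\limsup_n\E\,\widetilde\err(T(\alpha))\le\widetilde\err^*+C_0\sqrt{\log(2d)/\alpha}.
\]
The trees $T(\alpha)$ are nested \citep{cart}, so validation chooses among at most $n$ classifiers. By Hoeffding's inequality this costs $O(\sqrt{\log n/n'})$. Letting $\alpha\to\infty$ proves the first claim.

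The excess noisy error is the integral of $|2m-1|$ over the set where the classifier differs from $\one\{m>1/2\}$. The classifier therefore converges in probability to $\one\{m>1/2\}$ on $\{m\ne1/2\}$. The same formula for the clean error gives the remaining claims.
\end{proof}

\begin{theorem}[Unpruned trees]\label{thm:leaf}
For every fixed minimum leaf size $k$,
\[
\limsup_n\E\|\hp_T-m\|\le C_0\sqrt{\log(2d)/k}.
\]
Under non-uniform noise with $\eta_x\le\bar\eta<1/2$,
\[
\limsup_n\E\,\err(T)\le\err^*+\frac{2C_0}{1-2\bar\eta}\sqrt{\frac{\log(2d)}{k}}.
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:l1} with $g=\hp_{T^\circ}$, and \eqref{eq:vc} with $|T|\le n/k$. The excess noisy error is at most $2\|\hp_T-m\|$. By \eqref{eq:noise} it is at least $1-2\bar\eta$ times the excess clean error.
\end{proof}

\begin{remark}[Class conditional noise]
If the classes overlap, class conditional noise need not preserve signs. Suppose label $y$ is flipped at a known rate $\eta_y$, with $\eta_0+\eta_1<1$. Then $m=\eta_0+(1-\eta_0-\eta_1)m^*$. Thresholding $\hp_T$ at $(1+\eta_0-\eta_1)/2$ gives the second bound of Theorem~\ref{thm:leaf} with denominator $1-\eta_0-\eta_1$. The splits need no correction.
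\end{remark}

\subsection{Bounds that Hold for All Trees}\label{sec:tools}

\paragraph{Reduction to a density.} We may take each $\nu_j$ to be a probability measure, with distribution function $F_j$. Replace $X_j$ by $F_j(X_j-)+V_j\,\nu_j(\{X_j\})$, where the $V_j$ are independent and uniform on $(0,1)$. The new vector has a density on $(0,1]^d$ and determines the old one. A test at $t$ becomes a test at $F_j(t)$, and each atom of $\nu_j$ becomes an \emph{atom interval}. Call a threshold \emph{legal} if it is not interior to an atom interval. The faces of all nodes are legal. Almost surely, the splits of the sample available to the algorithm are exactly those induced by legal thresholds.

From now on $X$ is the new vector. Then $\omega(\delta)=\sup\{\mu(A):\vol(A)\le\delta\}$ tends to $0$ with $\delta$. The letter $C$ denotes constants that depend only on $d$.

A \emph{box} is a product of intervals $(s,t]$. A \emph{$j$-slice} of a box $A$ is a set $A\cap\{s<x_j\le t\}$, and its \emph{thickness} is the length of its $j$-th side. A family of boxes is \emph{separated} if its members lie in distinct leaves of some axis-parallel tree. Replacing each member by a separated family of sub-boxes preserves this property. The difference of two nested boxes is the union of a separated family of at most $2d$ boxes.

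The next three lemmas are proved in Appendix~\ref{app:uniform}.

\begin{lemma}\label{lem:dev}
There are events $\mathcal E_n$, with $\Pr[\mathcal E_n]\to1$, on which every separated family has the following properties.
\begin{enumerate}
\item[(a)] For all $z>0$, at most $Cn/z^2+\sqrt n$ members have $\Delta\ge z$.
\item[(b)] If the family has at most $M$ members and total weight at most $s$, for integers $\sqrt n\le M\le s\le n$, then $\sum\Delta\le C\log(4n/s)\sqrt{Ms}$.
\end{enumerate}
\end{lemma}

A box $S$ is \emph{$K$-loud} if it contains a box $D$ with $\Delta(D)\ge K\sqrt{1+w(S)}$. A box is \emph{$K$-covered} if, for some $j$, it can be partitioned into $K$-loud $j$-slices. Individual loud slices are common, by the law of the iterated logarithm. Complete partitions into loud slices are rare.

\begin{lemma}\label{lem:barrier}
For $\eps>0$ and $\theta\ge1$ there is $K=K(\eps,\theta,d)$ with the following property. For every $w_*\ge1$ and all large $n$, on $\mathcal E_n$, every separated family of $K$-covered boxes with weights in $[w_*,\theta w_*]$ has at most $\eps n/w_*$ members.
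\end{lemma}

It is essential that $K$ does not depend on $w_*$.

A box $A$ is \emph{$j$-flat} if $|w_y(F)-\lambda w_y(B)|\le1$ whenever $y\in\{0,1\}$, $B\subset A$ is a box, and $F$ is a $j$-slice of $B$ of relative thickness $\lambda$.

\begin{lemma}\label{lem:flat}
There is a function $\rho(h)$, tending to $0$ with $h$, such that among any disjoint boxes with $j$-th side shorter than $h$, at most $n\rho(h)$ are not $j$-flat.
\end{lemma}

\subsection{Split Scores and End Cuts}

Fix $\tau\in(0,1/4)$. For a node $u$ with $p=\hp(u)$, put
\[
\psi_u(A)=\#_1A-p\,\#A=\bar\psi_u(A)+\xi_u(A),
\]
where $\bar\psi_u=(1-p)w_1-pw_0$ and $\xi_u=(1-p)\Delta_1-p\Delta_0$. Note that $\psi_u(u)=0$ and $|\xi_u|\le\Delta$. If $D$ is the child of $u$ with fewer points, the \emph{score} of $u$ is $\score(u)=|\psi_u(D)|/\sqrt{\#D}$.

\begin{lemma}\label{lem:score}
Let $u$ be split greedily, with $\hp(u)\in[\tau/2,1-\tau/2]$ and smaller child $D$.
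\begin{enumerate}
\item[(a)] If $F$ is the part of $u$ on one side of a legal threshold, then $|\psi_u(F)|\le\Lambda\,\score(u)\sqrt{\#F}+k$, where $\Lambda$ depends only on $G$ and $\tau$.
\item[(b)] If $\Delta(D)\le K\sqrt{1+w(D)}$ and $|\bar\psi_u(D)|\le K'\sqrt{1+w(D)}$, then $\score(u)\le(K+2)(K+K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness, $G(p)+G'(p)(p'-p)-G(p')$ lies between two positive multiples of $(p'-p)^2$ for $p\in[\tau/2,1-\tau/2]$ and $p'\in[0,1]$. So $\#u$ times the gain of a split is within constant factors of $\psi_u(F)^2/\min\{\#F,\#(u\setminus F)\}$. This proves the claim for admissible splits. For the others, one side has fewer than $k$ points and $|\psi_u(F)|\le k$.

(b) The number $x=1+w(D)$ satisfies $x\le2\#D+K\sqrt x$. Hence $\sqrt x\le(K+2)\sqrt{\#D}$, while $|\psi_u(D)|\le(K+K')\sqrt x$.
\end{proof}

Call a node \emph{mixed} if $\hp\in[\tau,1-\tau]$. Let $T_N$ be the pruning of $T$ that stops at the first node that has fewer than $N$ points or is not mixed. Let $\sigma_j^N(i)$ be the length of the $j$-th side of the leaf of $T_N$ containing $X_i$. It is nondecreasing in $N$. Given $N_0\le N'$ and $0<h_0\le h_1$, call the point $X_i$ \emph{borderline} if, for some $j$,
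\[
\sigma_j^{N_0}(i)<h_1\quad\text{and}\quad\sigma_j^{N'}(i)\ge h_0 .
\]

\begin{lemma}\label{lem:dich}
Every sequence of sample sizes has a subsequence along which the following holds. For each $\delta>0$ there are $N_0$ and $h_1$ such that, for all $N'\ge N_0$ and $h_0\le h_1$, the expected number of borderline points is at most $\delta n+o(n)$.
\end{lemma}

\begin{proof}
By a diagonal argument, we may assume that $e_j(N,q)=\lim_n n^{-1}\sum_i\Pr[\sigma^N_j(i)\ge1/q]$ exists for all $j$ and all positive integers $N,q$. It is nondecreasing in $N$ and $q$. Choose $N_0$ and $h_1=1/q_0$ so that each $e_j(N_0,q_0)$ is within $\delta/d$ of $\sup e_j$. The claim follows because $\sigma^{N_0}_j(i)\ge h_1$ implies $\sigma^{N'}_j(i)\ge h_0$.
\end{proof}

Until Section~\ref{sec:finish}, $n$ runs along such a subsequence. The next result says that few points pass in one step from a large node to a much smaller one. Its proof is in Appendix~\ref{app:end}.

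\begin{proposition}\label{prop:end}
For every $\eps>0$ there is an integer $R$ such that, for each sufficiently large fixed $N$, the leaves of $T_{RN}$ with fewer than $N$ points contain at most $\eps n+o(n)$ points in expectation. In particular, $\limsup_n\E|T_{RN}|/n\le\eps+1/N$.
\end{proposition}

\subsection{Splits Forced by Sampling Fluctuations}

Fix a feature $a$ and a legal threshold $t$. A \emph{frame} is a pair $\phi=(J,I)$, where $J\subset\{1,\dots,d\}$ and $I=\prod_{j\in J}I_j$ is a product of intervals $(s,s']$ with legal endpoints. Put
\[
\pi_\phi(x_{J^c},y)=\Pr[X_a\le t\mid X_{J^c}=x_{J^c},\,Y=y,\,X_J\in I].
\]
Given $\gamma\in(0,1/2)$, a sample point is \emph{undecided} for $\phi$ if its $J$-coordinates lie in $I$ and its value of $\pi_\phi$ lies in $[\gamma,1-\gamma]$.

\begin{lemma}\label{lem:hide}
Given $\eps,\gamma,K$, there are $c>0$ and $N_*$ such that, for every frame, every index $i$ and all $\ell,n$, the following event has probability at most $(1-c)^\ell$. There are nodes $u_0\subsetneq u_1\subsetneq\dots\subsetneq u_\ell$ of $T$ containing $X_i$, the $j$-th side of $u_0$ contains $I_j$ for all $j\in J$, and for $1\le r\le\ell$,
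\[
\#u_r\ge N_*,\qquad \#u_{r-1}\le\tfrac\eps2\#u_r,\qquad \hp(u_r)\in[\tfrac\tau2,1-\tfrac\tau2],\qquad\score(u_r)\le K,
\]
and at least $\eps\#u_r$ points of $u_r$ are undecided.
\end{lemma}

\begin{proof}
Take $N_*\ge k_0$. Hide the $J$-coordinates of every sample point for which they lie in $I$. Let $\mathcal G$ be generated by the set of these points, all coordinates that are not hidden, all labels, and the randomness used for ties. Given $\mathcal G$, the hidden vectors are independent, and it is known which points are undecided.

Call a split of an index set on feature $j$ \emph{visible} if it is induced by a legal threshold that, when $j\in J$, is not interior to $I_j$. Grow an auxiliary tree on index sets by always taking the best visible admissible split, with the same rule for ties. This tree and its scores are $\mathcal G$-measurable. If the split of $T$ at a common index set is greedy and visible, the auxiliary tree makes the same split. On the event in the lemma, this applies at $u_1$ and all its ancestors, because none of their thresholds cuts $u_0$.

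On the auxiliary path of $i$, consider sequences $S_1\subset\dots\subset S_\ell$ that satisfy the conditions imposed on $u_1,\dots,u_\ell$, with $S_0=\emptyset$. If there is none, the event fails. Otherwise choose, $\mathcal G$-measurably, one with $S_1$ as large as possible. On the event, $S_1$ is at or above $u_1$. Hence all the $S_r$ are nodes of $T$ with score at most $K$, and Lemma~\ref{lem:score}(a) gives
\begin{equation}\label{eq:Z}
\Big|\sum_{i'\in S_r}(Y_{i'}-\hp(S_r))\one\{X_{i',a}\le t\}\Big|\le\Lambda K\sqrt{|S_r|}+k\qquad(1\le r\le\ell).
\end{equation}
Condition on $\mathcal G$ and on the hidden coordinates in $S_{r-1}$. This determines the first $r-1$ sums. The $r$-th sum is then a constant plus a sum of independent terms bounded by $1$. Its variance is at least $\frac\eps2|S_r|(\frac\tau2)^2\gamma(1-\gamma)$. So \eqref{eq:Z} confines it to an interval whose length is a bounded number of standard deviations. By the Berry--Esseen theorem, this has conditional probability at most $1-c$ if $N_*$ is large. Multiplying over $r$ proves the lemma.
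\end{proof}

For a node $v$, let $\kappa(v)$ be the smaller of $\#(v\cap\{x_a\le t\})$ and $\#(v\cap\{x_a>t\})$. The next result says that the tree essentially separates the two sides of any given threshold, except where its nodes are already nearly pure.

\begin{proposition}\label{prop:sep}
For every fixed $N$, $\ \E\sum_v\kappa(v)=o(n)$, where $v$ ranges over the mixed leaves of $T_N$.
\end{proposition}

\begin{proof}
Fix $\eps\le\tau/32$. Take $R$ from Proposition~\ref{prop:end}, and $N_0,h_1$ from Lemma~\ref{lem:dich} with $\delta=\eps$. We use $L$ scales $N_l=N_1\lceil4R/\eps\rceil^{l-1}$, and put $N'=RN_L$. The remaining constants are chosen in the order
\[
K,\quad\eps',\quad\gamma,\quad\ell,\quad L,\quad N_1,\quad h_0,
\]
and then $n\to\infty$. We may restrict attention to $\mathcal E_n$.

Let $\mathcal V_l$ be the set of mixed leaves of $T_{RN_l}$. For large $N_1$, each mixed leaf of $T_N$ lies in a member of $\mathcal V_l$. Since $\kappa$ is superadditive, the sum in the proposition is at most $\sum_{v\in\mathcal V_l}\kappa(v)$ for every $l$. Call $v\in\mathcal V_l$ \emph{settled} if $\kappa(v)\le3\eps\#v$. Call a class of nodes \emph{negligible} if the expected number of points in its members from $\mathcal V_l$, averaged over $l$, is at most $C\eps n+o(n)$. It suffices to show that the unsettled nodes are negligible.

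\medskip\noindent\emph{Step 1: finding a node of bounded score.}
By Proposition~\ref{prop:end} we may assume $\#v\ge N_l$. Start at $v_0=v$ and pass repeatedly to the larger child, as long as the current node has more than $(1-\eps)\#v$ points. Such nodes have $\hp\in[\tau/2,1-\tau/2]$. If one of them is a leaf of $T$, it has no admissible split. Then $\kappa(v)\le k+\eps\#v$ and $v$ is settled.

Otherwise $\#v<RN_l$, and the path ends at a node $v_r$ with $\#v/4\le\#v_r\le(1-\eps)\#v$. The pieces removed at one of the $2d$ faces hold at least $\eps\#v/(2d)$ points. Let $j$ be the direction of this face, and let $P$ be the $j$-slice of $v$ beyond the corresponding face of $v_r$. The cuts at this face partition $P$ into slices, each containing the piece removed by its cut. We discard the following negligible classes in turn.
\begin{enumerate}
\item[(i)] $v$ contains a box with $\Delta\ge K\sqrt{N_l}$. By Lemma~\ref{lem:dev}(a), these nodes hold at most $CRn/K^2+o(n)$ points. For the others, if $N_1$ is large,
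\[
\eps\#v/(4d)\le w(P)\le w(v)\le2\#v,\qquad w(v_i)\ge\#v/2\quad(i<r).
\]
\item[(ii)] $P$ is $K$-covered. Apply Lemma~\ref{lem:barrier} with $w_*=\eps N_l/(4d)$ and $\theta=8dR/\eps$. The required $K$ depends only on $\eps,R,d$.
\item[(iii)] $v$ has a side with length in $[h_0,h_1)$. All its points are then borderline.
\item[(iv)] $\vol(P)\le\eps'\vol(v)$. These nodes hold at most $4dn\,\omega(\eps')/\eps$ points.
\item[(v)] The $j$-th side of $v$ has length at least $h_1$. By (iv), this side shrinks by at least $\eps'h_1$ between $v$ and $v_r$. The sum of the side lengths falls by at most $d$ along a path, and the stretches from $v$ to $v_r$ at different scales do not overlap. Hence these nodes hold at most $4dn/(\eps'h_1)$ points, summed over all $L$ scales.
\item[(vi)] $v$ is not $j$-flat. Its $j$-th side is now shorter than $h_0$, so by Lemma~\ref{lem:flat} these nodes hold at most $dN'n\rho(h_0)$ points.
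\end{enumerate}
By (ii), one slice $S$ of $P$ is not $K$-loud. Let $D\subset S$ be its piece and $u=v_i$ the parent of $D$. Let $\lambda$ be the relative thickness of $S$ in $v$. Apply flatness to $v$, and to the box with the $j$-th side of $v$ and the other sides of $u$. This gives $w(S)\le\lambda w(v)+2$ and $w(D)\ge\lambda w(u)-2\ge\lambda w(v)/4-2$. Thus $w(S)\le4w(D)+10$, and $\Delta(D)\le4K\sqrt{1+w(D)}$.

The relative thickness $\lambda'$ of $D$ in $u$ is at most $\min\{1,4(1+w(D))/N_l\}$. Also $|\bar\psi_u(u)|=|\xi_u(u)|\le K\sqrt{N_l}$. By flatness,
\[
|\bar\psi_u(D)|\le1+\lambda'K\sqrt{N_l}\le(1+2K)\sqrt{1+w(D)}.
\]
Lemma~\ref{lem:score}(b) now gives
\begin{equation}\label{eq:quiet}
\score(u)\le K_2:=(4K+2)(6K+1),\qquad \#u>(1-\eps)\#v.
\end{equation}

\noindent\emph{Step 2: finding undecided points.}
In each direction choose finitely many legal thresholds, including $0$ and $1$, so that each gap is an atom interval or has length at most $\eps'h_1$. The frame of $v$ is defined as follows. The set $J$ consists of the directions in which $v$ has length at least $h_1$, and $I_j$ is the union of the gaps contained in its $j$-th side. The number $\Phi$ of possible frames is finite and depends only on these thresholds.

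The faces of $v$ are legal, so the part of $v$ where $x_J\notin I$ has volume at most $2d\eps'\vol(v)$. It consists of at most $2d$ boxes. By (i), at each scale these parts contain at most $n\omega(2d\eps')+2dKn/\sqrt{N_1}\le\eps^2n$ points in all.

Put $\gamma=\eps^2/(4\Phi)$. For each frame choose a $\{0,1\}$-valued function $\chi_\phi(x_{J^c},y)$ that is constant on the cells of a finite grid for each $y$, and differs from $\one\{\pi_\phi>1/2\}$ with probability at most $\gamma$. The probability that a point has $X_J\in I$, is not undecided, and has $\one\{X_a\le t\}\ne\chi_\phi(X_{J^c},Y)$ is at most $2\gamma$. Call a point \emph{stray} if this happens for some frame, or if it lies within $h_0$ of a hyperplane of one of these grids. For small $h_0$, a point is stray with probability at most $\eps^2$. So we may discard the nodes $v$ in which more than $\eps\#v$ points are stray or have $X_J\notin I$.

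A remaining $v$ contains a point that is not stray, and by (iii) its sides outside $J$ are shorter than $h_0$. Hence on $v$ the function $\chi_\phi$ is a function $\chi(y)$ of the label alone. Suppose $u$ has fewer than $\eps\#u$ undecided points. Then $\one\{X_a\le t\}=\chi(Y)$ for all but $2\eps\#v$ points of $u$. If $\chi$ is not constant, then
\[
|\psi_u(u\cap\{x_a\le t\})|\ge\hp(u)(1-\hp(u))\#u-2\eps\#v\ge\tau\#v/16.
\]
For large $N_1$ this contradicts \eqref{eq:quiet} and Lemma~\ref{lem:score}(a). If $\chi$ is constant, then $v$ is settled. So for each remaining unsettled $v$, at least $\eps\#u$ points of $u$ are undecided for the frame of $v$.

\medskip\noindent\emph{Step 3: counting scales.}
Suppose $X_i$ lies in such a node $u$ at more than $\ell\Phi$ scales. Then $\ell+1$ of these scales share a frame. The node $v$ at the lowest of them, together with the nodes $u$ at the others, realizes the event of Lemma~\ref{lem:hide} with score bound $K_2$. The expected number of such scales is therefore at most $\ell\Phi+L\Phi(1-c)^\ell$. Here $c$ does not depend on $\ell$, $L$ or $N_1$, so we can make this at most $\eps L$. Since $\#v\le2\#u$, the remaining unsettled nodes are negligible.
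\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Take a sequence of sample sizes along which the expectation in the theorem tends to its upper limit. Fix $\tau$ and pass to a subsequence as in Lemma~\ref{lem:dich}. Since $m$ is a function of the original features, there is a $[0,1]$-valued function $g_0$ with $\|g_0-m\|\le\tau$ that is constant on the cells formed by some number $q\ge1$ of legal thresholds. By Proposition~\ref{prop:end}, choose $N$ with $\limsup\E|T_N|/n\le(\tau/q)^2$.

By Lemma~\ref{lem:dev}(b) with $s=n$, the sum of $\Delta$ over the leaves of $T_N$ has expectation at most $C\tau n/q+o(n)$. The same holds for their parts on one side of any given threshold. Apply Proposition~\ref{prop:sep} to each of the $q$ thresholds, and in each mixed leaf remove the side with fewer points. The removed set has expected $\mu$-measure at most $C\tau+o(1)$, and $g_0$ is constant on what remains of each mixed leaf. Let $g$ equal this constant on the whole leaf, or $0$ if nothing remains.

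On a leaf $v$ that is not mixed, let $g$ be the majority label. Then $\int_v|g-m|\,d\mu\le(\tau\#v+\Delta(v))/n$. Altogether $\E\|g-m\|\le C\tau+o(1)$. By \eqref{eq:l1}, the pruning $T_N$ shows that the upper limit is at most $C\tau$. Since $\tau$ is arbitrary, it is zero. \qed

\subsection{Noise Robustness of Forests}

\begin{remark}
Grow any number of trees on subsamples drawn without replacement, of a common size tending to infinity, with all features available at each node. Average their estimates $\hp$ and threshold at $1/2$. By convexity of the norm, both bounds of Theorem~\ref{thm:leaf} hold for this forest. If $k\in\{1,\dots,n\}$ is chosen on a validation sample, the argument of Theorem~\ref{thm:pruned} shows that the forest is consistent and tolerates all sign preserving noise. A single unpruned tree is a special case.
\end{remark}

\section{Illustration}

On the $2\times2$ and $4\times4$ checkerboards of \citet{ghosh}, the gaps between population gains at the root are zero, so their sample size bound for splits does not apply. Their trees have a fixed minimum leaf size and no pruning, which is the setting of Theorem~\ref{thm:leaf}. The theorem covers all four of their synthetic datasets, including the runs with class conditional rates of $40\%$ and $20\%$. It shows that a leaf size of order $(1-2\bar\eta)^{-2}$, which they derived for one fixed leaf, suffices for a given asymptotic accuracy of the whole adaptively grown tree.

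In the example of \citet{biau}, a checkerboard lies between two squares with infinitely many stripes, and the population rule keeps cutting stripes. That distribution has a density and deterministic labels. By Theorem~\ref{thm:pruned}, the error of pruned CART on it tends to zero. Thus the large sample limit of greedy tree learning cannot in general be found by replacing empirical gains with population gains.

\section{Conclusion}

We proved that greedy decision tree learning, with standard pruning or a validated leaf size, is Bayes consistent for every class posterior whenever the feature law is dominated by a product measure. It is therefore robust to all sign preserving label noise, whether or not the split criterion is invariant under that noise.

The results are asymptotic and give no rate. Even for XOR on binary features, the required sample size is exponential in the dimension \citep{tan}. We make no claim about feature laws that are not dominated by a product measure, leaf sizes prescribed to grow with $n$, or forests that offer only some of the features at each node.

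\appendix

\section{Uniform Bounds}\label{app:uniform}

Here trees may have empty leaves. The members of a separated family of $M$ boxes are among the leaves of a tree with at most $(2d+1)M$ leaves. To see this, delete the cuts that separate no two members, and then carve out each member with $2d$ cuts.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] The bound \eqref{eq:vc} holds for every law of $(X,Y)$.
\item[(b)] Let $\nu$ be an absolutely continuous measure on the cube with finite total mass $|\nu|$, and let $M,b\ge1$ be integers. There is a collection of at most $(8de(b+1))^M$ tuples $(Q_1,\dots,Q_M)$ of disjoint boxes with the following property. For every tree with leaves $A_1,\dots,A_M$, some tuple has $Q_i\subset A_i$ and $\sum_i\nu(A_i\setminus Q_i)\le|\nu|/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The trace of a union of leaves on $s$ given points is determined by the shape of the tree, its features, the selected leaves, and the number of points in each leaf. There are at most $(8d)^M\binom{s+M}{M}\le(8de(1+s/M))^M$ traces. So the class of such unions has VC dimension $O(M\log(2d))$. For a class of VC dimension $V$, the expected largest deviation of an empirical count from its mean is $O(\sqrt{Vn})$ \citep[Theorem 8.3.23]{vershynin}. Apply this, for each $y$, to the union of the leaves with $\Delta_y>0$ and to the union of the others.

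(b) Assume $|\nu|>0$ and measure mass in units of $|\nu|/(bM)$. We assign to each node an inner box with a whole number of units, starting with the cube. If a node splits on feature $j$ and its inner box is nonempty, cut that box into $j$-slices of one unit, using least quantiles. Remove a slice nearest to the threshold. The slices on either side form the inner boxes of the children. An empty inner box passes to both children. Fewer than $M$ units are lost. The resulting tuple is determined by the shape, the features, the set of nodes that lose a unit, and the number of units in each leaf. This gives at most $(8d)^M\binom{bM+M}{M}$ tuples.
\end{proof}

The following lemma defines the events $\mathcal E_n$.

\begin{lemma}\label{lem:nested}
With probability tending to $1$, the following holds for all integers $\sqrt n\le M\le s\le n^2$, $0\le r_*\le n$ and $1\le b\le n$ with $s2^{r_*/2}\ge n/b$. Let $V_0\subset\dots\subset V_{r_*}$, where $V_r$ is the union of a separated family of at most $M2^{-r/2}$ boxes and $w(V_r)\le s2^{r/2}$. Then every separated family of at most $M$ boxes inside $V_0$ has
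\[
\sum\Delta\le C\log(2b)\sqrt{Ms}.
\]
\end{lemma}

\begin{proof}
We construct sets $U_r\supset V_r$ with $w(U_r)\le2s2^{r/2}$. Represent $V_{r_*}$ as a union of leaves, and apply Lemma~\ref{lem:count}(b) to $\mu$ with parameter $b$. Let $U_{r_*}$ be the cube minus the inner boxes of the other leaves. Its weight is at most $w(V_{r_*})+n/b$. Given $U_{r+1}$, do the same for $V_r$ inside $U_{r+1}$, using the restriction of $\mu$ to $U_{r+1}$ and parameter $3$. Then
\[
w(U_r)\le w(V_r)+w(U_{r+1})/3\le2s2^{r/2}.
\]
Since $\sum_r2^{-r/2}<\infty$, the set $U_0$ belongs to a deterministic collection of at most $\exp(C_1M\log(2b))$ sets, where $C_1$ depends only on $d$.

Fix such a set $U$, with $w(U)\le2s$, and put $z=(C_1+2)\log(2b)$. By Bernstein's inequality, $|\#U-w(U)|\le Cz\sqrt{Ms}$ except with probability $2e^{-zM}$. In that case $\#U\le Czs$. Given $\#U$, the points in $U$ are an independent sample from the conditional law. Apply Lemma~\ref{lem:count}(a) and the bounded differences inequality to this sample. Except with probability $e^{-zM}$, every separated family of at most $M$ boxes in $U$ has total deviation at most $C\sqrt{zM\#U}$ from the conditional means. Passing to the unconditional means adds at most $|\#U-w(U)|$.

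The total is at most $Cz\sqrt{Ms}$. A union bound over $U$ leaves failure probability at most $3e^{-M}\le3e^{-\sqrt n}$, and there are polynomially many choices of the parameters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Part (b) is Lemma~\ref{lem:nested} with $r_*=0$ and $b=\lceil n/s\rceil$. If $M\ge\sqrt n$ members have $\Delta\ge z$, then $Mz\le C\sqrt{Mn}$. This follows from (b) when $M\le n$, and from $\sum\Delta\le2n$ otherwise. Part (a) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We may assume that $\theta$ is an integer and $K\ge1$. Suppose the family has $M_0>\eps n/w_*$ members, and partition each into loud slices. A slice $S$ has \emph{level} $i$ if $2^i\le1+w(S)<2^{i+1}$. All levels are at most $i_1=\lfloor\log_2(2\theta w_*)\rfloor$. Let $c_i$ count the slices of level $i$. Choose $i_0$ to maximize $c_i2^{i/2}$, and write $c=c_{i_0}$ and $r_*=i_1-i_0$. Thus $c_i\le c\,2^{(i_0-i)/2}$ for every $i$.

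Let $V_r$ be the union of the slices of level at most $i_0+r$. Then
\[
w(V_r)\le\sum_{i\le i_0+r}c_i2^{i+1}\le7c\,2^{i_0}2^{r/2}.
\]
At $r=r_*$ the left side is at least $M_0w_*$, so $M_0\le14\theta c\,2^{-r_*/2}$. Merging consecutive slices writes $V_r$ as the union of a separated family of at most
\[
M_0+\sum_{i>i_0+r}c_i\le17\theta c\,2^{-r/2}
\]
boxes.

Put $M=17\theta c$, $s=M2^{i_0}$ and $b=\lceil1/\eps\rceil$. Then $M\ge M_0\ge\sqrt n$ for large $n$, and $s2^{r_*/2}\ge M_0w_*\ge n/b$. Each loud slice contains a box with $\Delta\ge1$, so $c\le2n$. Hence $c2^{i_0}\le c+n\le3n$, and $s\le n^2$ for large $n$. So Lemma~\ref{lem:nested} applies to the $c$ boxes that witness loudness at level $i_0$. It gives
\[
cK2^{i_0/2}\le17C\theta\log(2b)\,c\,2^{i_0/2},
\]
which is false for $K>17C\theta\log(2b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $f_y$ be the density of $\Pr[X\in\cdot\,,Y=y]$. Let $g_y$ be continuous on the closed cube, with modulus of continuity $\omega_y$. The function $\one_F-\lambda$ integrates to zero on every line through $B$ in direction $j$. Hence
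\[
|w_y(F)-\lambda w_y(B)|\le n\int_A|f_y-g_y|\,dx+n\,\omega_y(h)\vol(A).
\]
Summing over disjoint boxes, at most $n\sum_y\big(\int|f_y-g_y|\,dx+\omega_y(h)\big)$ of them are not flat. Let $\rho(h)$ be the infimum of this sum over $g_0,g_1$.
\end{proof}

\section{End Cuts: Proof of Proposition~\ref{prop:end}}\label{app:end}

Fix a feature $j$ and $\eps\in(0,1)$. A \emph{crumb} is a leaf of $T_{RN}$ that has fewer than $N$ points and is the lower child of a split on feature $j$. Upper children are treated symmetrically. It suffices to show that the crumbs hold more than $\eps n$ points with probability at most $\eps+o(1)$, and then to rescale $\eps$. We show that if there are many crumbs, one of them was cut off when a better split was available.

Take $N_0,h_1$ from Lemma~\ref{lem:dich} with $\delta=\eps^3/400$. The other constants are chosen in the order
\[
K,\quad K_1,\quad W,\quad q,\quad R,\quad N,\quad h_0,\quad N'.
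\]
Each is sufficiently large in terms of the earlier ones, except that $h_0$ is sufficiently small. With probability at least $1-\eps-o(1)$, the event $\mathcal E_n$ holds and at most $\eps^2n/400$ points are borderline. Assume this, and suppose that the crumbs hold more than $\eps n$ points. We derive a contradiction outside further events of probability $o(1)$.

\paragraph{Step 1: layers with a nearly constant cross-section.}
At most $n/(RN)$ internal nodes of $T_{RN}$ have no internal child. So the internal nodes can be partitioned into at most $2n/(RN)$ chains $u_0\supset\dots\supset u_r$, where each $u_{i-1}\setminus u_i$ is a leaf of $T_{RN}$. Each step of a chain moves one face. Delete the steps at which the displacement of a face reaches or passes a new multiple of $1/q$ of its total displacement along the chain. This deletes at most $2dq$ steps and leaves at most $2dq+1$ \emph{stretches} of consecutive steps.

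For a stretch leading from a box $B$ to a box $B'$, its \emph{layer} $P$ is the $j$-slice of $B$ below the lower face of $B'$. Let $P^\circ\subset P$ have the $j$-th side of $P$ and the other sides of $B'$. Within a stretch each face makes at most $1/q$ of its total displacement. Therefore
\[
\vol(P\setminus P^\circ)\le2dq^{-2}\vol(u_0\setminus u_r).
\]
The sets $u_0\setminus u_r$ of different chains are disjoint, so these volumes sum to at most $6d^2/q$.

There are at most $M=\lceil6dqn/(RN)\rceil$ layers. They are separated, because each stretch can be replaced by at most $2d$ cuts, the first of which cuts off $P$. At most $M$ crumbs are removed outside the stretches. By Lemma~\ref{lem:count}(b) with $b=q$, there are boxes $Q\subset P^\circ$, one for each layer, with
\[
\sum_Pw(P\setminus Q)\le\beta n,\qquad\beta=\omega(6d^2/q)+1/q .
\]
The family of these boxes belongs to a deterministic collection of at most $\exp(CM\log(2q))$ families of disjoint boxes. Note that $\beta$ is small for large $q$, and $MN/n$ is then small for large $R$.

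\paragraph{Step 2: most positions are followed by a large fluctuation.}
Cut each $Q$, from below, into $j$-slices of weight $N$, called \emph{blocks}. The last block may be incomplete. For a block with at least $W$ complete successors, let $E_r$ be the union of the next $r$ blocks. Call the block \emph{good} if, for some integer $r\in[W^{1/4},W^{1/2}]$ and some $y$,
\begin{equation}\label{eq:good}
|\Delta_y(E_r)|\ge K_1\sqrt{rN},\qquad|\Delta_{1-y}(E_r)|\le3\sqrt{rN},\qquad\#E_r\le2rN,
\end{equation}
and \emph{bad} otherwise. Put $\delta'=\eps^2/1000$. We claim that, with probability $1-o(1)$, every family in the collection has at most $\delta'n/N$ bad blocks.

Fix a family and first let the sample size be Poisson with mean $n$. For a fixed $\ell$, take $r_1<\dots<r_\ell$ in the given range, with consecutive ratios tending to infinity with $W$. Put $r_0=0$. The label counts in the sets $E_{r_i}\setminus E_{r_{i-1}}$ are independent Poisson variables. For each $i$, the one with the larger mean has mean at least $r_iN/4$. By the central limit theorem it deviates by at least $(K_1+1)\sqrt{r_iN}$ with probability at least some $c=c(K_1)>0$. The other deviates by at most $2\sqrt{r_iN}$ with probability at least $3/4$. By Chebyshev's inequality, with probability tending to $1$ as $W\to\infty$, we also have $\Delta(E_{r_{i-1}})\le\sqrt{r_iN}$ and $\#E_{r_i}\le2r_iN$ for all $i$. These bounds are uniform in $N$. Taking $\ell$ and then $W$ large, a block is bad with probability at most $\delta'/2$.

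The number of bad blocks is a function of at most $n/N$ independent blocks, each of which affects it by at most $W$. By the bounded differences inequality, it exceeds $\delta'n/N$ with probability at most $\exp(-\delta'^2n/(2W^2N))$. Conditioning the sample size to equal $n$ multiplies this by $O(\sqrt n)$. For large $R$, a union bound over the collection proves the claim.

\paragraph{Step 3: many crumbs lie in slices that are not loud.}
The cuts of a stretch at the lower $j$-th face partition $P$ into slices, each containing the leaf removed by its cut. In all, at most $n/N$ of these leaves are not crumbs. So the slices of crumbs form at most $n/N+M\le2n/N$ runs. Divide each run into \emph{groups} of consecutive slices whose crumbs hold between $\eps N/4$ and $2N$ points, leaving over fewer than $\eps N/4$ points per run. The crumbs in groups hold at least $\eps n-MN-\eps n/2\ge\eps n/4$ points. Hence there are at least $\eps n/(8N)$ groups. Regarded as boxes $\Gamma$, they are separated. Discard the following groups in turn.
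\begin{enumerate}
\item[(i)] Those with $w(\Gamma)>100N/\eps$. There are at most $\eps n/(100N)$.
\item[(ii)] Those with $w(\Gamma)<\eps N/8$. By Lemma~\ref{lem:dev}(a) there are at most $Cn/(\eps N)^2+\sqrt n$.
\item[(iii)] Those that are $K$-covered. By Lemma~\ref{lem:barrier} there are at most $\eps n/(100N)$, for a $K$ depending only on $\eps$ and $d$.
\item[(iv)] Those with $w(\Gamma\setminus Q)>\eps N/16$. There are at most $16\beta n/(\eps N)$.
\item[(v)] Those whose $j$-th side is not inside that of $Q$, those of thickness at least $h_1$, and those whose crumbs have both a parent with fewer than $N'$ points and a parent with at least $N'$ points. There are at most $3+1/h_1$ per layer.
\item[(vi)] Those whose crumbs contain only borderline points. There are at most $\eps n/(100N)$.
\end{enumerate}
At least $\eps n/(16N)$ groups remain. In each, choose a slice $S$ that is not $K$-loud. Let $D$ be its crumb and $u$ the parent of $D$. Then
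\begin{equation}\label{eq:thin}
\#u\ge N'\quad\text{or the $j$-th side of $u$ is shorter than }h_0 .
\end{equation}
Indeed, if $\#u<N'$, then by (v) all parents in the group lie in one leaf of $T_{N'}$. By (vi), one of the crumbs has a point that is not borderline. This point has $\sigma_j^{N_0}<h_1$ by (v), and hence $\sigma_j^{N'}<h_0$.

\paragraph{Step 4: choosing a window.}
Attach $u$ to the block in which the $j$-th side of $S$ begins. Each remaining group has $w(\Gamma\cap Q)\ge\eps N/16$, so a block meets at most $18/\eps$ of them. Keeping one node per block leaves at least $\eps^2n/(288N)$ nodes. Discard those whose block is bad or lacks $W$ complete successors. This removes at most $\delta'n/N+(W+1)M$ nodes.

The \emph{window} $H$ of $u$ is the slice of $P$ from the lower face of $S$ to the upper face of $E_W$. A point lies in at most $W+1$ windows. Discard the at most $(W+1)\beta n/N$ nodes with $w(H\setminus Q)>N$. At least $\eps^2n/(500N)$ nodes remain. Among them we can select $M_1=\lfloor\eps^2n/(1000WN)\rfloor$ whose windows are disjoint, and hence separated.

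Let $F_r$ be the part of $u$ below the upper face of $E_r$. Then $E_r\subset F_r\subset H$ and $w(F_r\setminus E_r)\le2N$. We claim that some selected node has all of the following properties, where $r$ is as in \eqref{eq:good}.
\begin{enumerate}
\item[(a)] $H$ is $j$-flat, and each threshold in its $j$-th side splits the sample in $u$ in the same way as a legal threshold.
\item[(b)] $\Delta(F_W)\le(C/\eps)\sqrt{WN}$.
\item[(c)] $\Delta(F_r\setminus E_r)\le\sqrt{rN}$.
\end{enumerate}
We show that each fails for at most $M_1/4$ nodes.

For (a), a window of thickness at least $h_0$ has $\#u\ge N'$, by \eqref{eq:thin}. Such nodes are covered by at most $n/N'$ paths from the root. Selected windows along one path have disjoint $j$-th sides, since a later stretch begins at or above the top of an earlier layer. So there are at most $n/(N'h_0)$ such windows. Of the thinner windows, at most $n\rho(h_0)$ are not flat.

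Let $Z$ be the set of points whose $j$-th coordinate lies in an atom interval, within $h_0$ of one of its ends. Its volume tends to $0$ with $h_0$. With probability $1-o(1)$, at most $n\mu(Z)+o(n)$ windows contain a sample point of $Z$. The lower face of a window is legal. So in any other thin window, an illegal threshold can be moved down to the end of its atom interval without crossing a sample point of $u$. This proves the bound for (a), for small $h_0$ and large $N'$.

The bound for (b) follows from Lemma~\ref{lem:dev}(a). For (c), the sets $F_r\setminus E_r$ together form a separated family of at most $2dM_1$ boxes, of total weight at most $2M_1N$. By Lemma~\ref{lem:dev}(b) their deviations sum to at most $C\log(W/\eps)M_1\sqrt N$. For large $W$ this is less than $\frac14M_1W^{1/8}\sqrt N$, which suffices because $r\ge W^{1/4}$.

\paragraph{Step 5: the contradiction.}
Fix such a node $u$. It is mixed, and $D$ is its smaller child. We have $WN\le w(F_W)\le w(H)\le2WN$ and $\#F_W\le4WN$. Since $w(S)\le100N/\eps<WN$, the slice $S$ lies in $H$. The relative thickness $\lambda$ of $S$ in $H$ equals that of $D$ in $F_W$. Flatness gives $w(S)\le\lambda w(H)+2\le2w(D)+6$. Since $S$ is not loud,
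\[
\Delta(D)\le3K\sqrt{1+w(D)}.
\]
By (a), (b) and Lemma~\ref{lem:score}(a), $|\bar\psi_u(F_W)|\le C'(1+\score(u))\sqrt{WN}$, where $C'$ depends only on $d,\eps,\Lambda,k$. A slice $F$ of $F_W$ with $w(F)\le3\sqrt WN$ has relative thickness at most $(w(F)+2)/(WN)$. Flatness therefore gives
\begin{equation}\label{eq:drift}
|\bar\psi_u(F)|\le1+4C'W^{-1/4}(1+\score(u))\sqrt{1+w(F)}.
\end{equation}
Apply this to $F=D$ and use Lemma~\ref{lem:score}(b). For large $W$ we get $\score(u)\le(3K+2)^2+(1+\score(u))/2$, that is,
\[
\score(u)\le K_3:=2(3K+2)^2+1 .
\]
Next apply \eqref{eq:drift} to $F=F_r$, whose weight is at most $3rN$. For large $W$ it gives $|\bar\psi_u(F_r)|\le3\sqrt{rN}$. By \eqref{eq:good} and (c), $\#F_r\le4rN$. Hence Lemma~\ref{lem:score}(a) and (c) give
\[
|\xi_u(E_r)|\le|\psi_u(F_r)|+|\bar\psi_u(F_r)|+\Delta(F_r\setminus E_r)\le(2\Lambda K_3+k+4)\sqrt{rN}.
\]
On the other hand, $u$ is mixed, so \eqref{eq:good} gives $|\xi_u(E_r)|\ge(\tau K_1-3)\sqrt{rN}$. These bounds are incompatible for $K_1=(2\Lambda K_3+k+8)/\tau$. This value does not depend on $W$ or on any later constant, so the order of choices is valid. \qed

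\end{document}
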